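# The Edge-Weighted Clique Problem: the exact worth of cardinality cuts and auxiliary nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Maximum Edge-Weighted Clique Problem (MEWCP) one looks for a heaviest clique with at most $b$ nodes in a complete graph whose edge weights may have either sign. Its valid inequalities either come from the Boolean Quadric Polytope or depend on $b$. We grant all inequalities of the first kind, allow $k$ auxiliary 0-1 variables, and ask what worst-case integrality gap can be reached with inequalities of the second kind. The threshold is
$$\rho_k=\frac{2^{k+2}}{2^{k+2}-1},$$
that is, $4/3,\ 8/7,\ 16/15,\dots$ A single inequality gives the gap $\rho_k+O(1/b)$. Our main result is the converse. For fixed $\varepsilon>0$ and $k\le(1-\varepsilon)\log_2 b$, no class of inequalities recognizable in NP reaches $\rho_k$ for all large $b$ unless NP = coNP, and no polynomially separable class does so unless P = NP. This holds however the auxiliary variables are used. For $k=0$ and large fixed even $b$ we also prove, unconditionally, that reaching $4/3$ on $n$ nodes requires a linear or semidefinite program of size $n^{\Omega(b)}$.

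**Key Words:** Edge-Weighted Cliques, Boolean Quadric Polytope, Integrality Gap, Quadratic Penalties, Extended Formulations

## 1 Introduction

An instance of the MEWCP consists of the complete graph $K_n=(V,E)$, rational edge weights $c_e$ and an integer $b$ with $2\le b\le n$. A node set $U$ is *feasible* if $|U|\le b$, and its weight $c(U)$ is the total weight of the edges inside it. We write OPT for the largest weight of a feasible set.

The polyhedral study of the problem began with a model in the edge variables [5]. Park, Lee and Park [23] studied the model with node and edge variables. Its polytope $\mathcal P_C(b)$ lies inside the Boolean Quadric Polytope $\mathcal P_B$ of Padberg [22], so cutting planes come from two sources. Some, like the clique, cut and $(\alpha,\beta)$-inequalities, are valid for $\mathcal P_B$. The others use the bound $b$, and we call them *cardinality cuts*. They include the star and tree inequalities [15, 23] and the small tree and block-tree inequalities [20]. Further classes of facets were found in [6], [14] and [25].

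In the experiments of Macambira and de Souza [20], the star inequalities together with small inequalities of $\mathcal P_B$ sufficed to avoid branching, while tree inequalities contributed little. Those authors left open whether tree inequalities and their generalizations are useful. Behind this lies a broader question. If $\mathcal P_B$ were completely under control, how much could be gained by finding more cardinality cuts?

In this paper we answer that question in the worst-case sense of Goemans [9]. Together with $\mathcal P_B$, the star inequalities give an integrality gap of at most $4/3+O(1/b)$. All the facets of $\mathcal P_C(b)$ would bring the gap down to 1. We prove that, unless NP = coNP, no class whose members have short certificates brings it down even to $4/3$ for all large $b$. This covers classes yet to be discovered, with any number of members and whether or not they can be separated efficiently.

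The remaining option within a single relaxation is to add binary variables, which enlarges the Boolean Quadric Polytope itself. We determine what each of them is worth. With $k\le(1-\varepsilon)\log_2b$ auxiliary variables, the threshold $4/3$ becomes $\rho_k$. A coarse binary slack attains it up to $O(1/b)$, and under the same assumption no other use of the variables does better. The lower bound persists when the formulation may depend on the weights. It therefore also applies to quadratic penalties, by which constrained problems are turned into unconstrained binary quadratic programs.

The closest earlier results are the following. Karp and Papadimitriou [16] showed that the polytope of an NP-hard problem has no complete description in NP unless NP = coNP. Their argument does not apply once the intractable polytope $\mathcal P_B$ is given for free. Caprara et al. [3] proved that several problems over correlation polyhedra remain hard under a promise of membership. The exact penalty with a binary slack of logarithmic length is standard [19], a heuristic penalty without slack is proposed in [21], and penalty coefficients for a cardinality equation are studied in [17]. Logarithmic lower bounds on the number of auxiliary variables are known when a symmetric function has to be represented exactly at every point [2]. We know of no earlier tight bound when only the optimal value has to be approximated.

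The paper is organized as follows. Section 2 gives the definitions and the known results we need. Section 3 proves the upper bound, which is the easy half. Section 4 proves the lower bound, and Section 5 gives its unconditional version for $k=0$.

## 2 Formulations over the Boolean Quadric Polytope

Let $Z$ be a set of $k\ge0$ *auxiliary nodes*. There is a variable $x_i$ for each node and a variable $y_{ij}$ for each pair of nodes of $V\cup Z$. The incidence vector $\mathcal X^W$ of $W\subseteq V\cup Z$ has $x_i=1$ when $i\in W$ and $y_{ij}=1$ when $i,j\in W$, and is zero elsewhere. From now on $\mathcal P_B$ is the convex hull of all these vectors. The objective $cy=\sum_{e\in E}c_ey_e$ ignores the auxiliary nodes. For $k=0$, the vectors of the feasible sets have convex hull $\mathcal P_C(b)$.

A **$k$-formulation** is a convex set $Q$ in this space such that every feasible $U$ has some $\sigma\subseteq Z$ with $\mathcal X^{U\cup\sigma}\in Q$. Nothing is assumed about how $\sigma$ depends on $U$. The **gap** of $Q$ is the least $\rho$ such that
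$$\max\{cy:(x,y)\in\mathcal P_B\cap Q\}\le\rho\cdot\mathrm{OPT}\qquad\text{for all weights }c.$$

A *family* consists of one $k$-formulation $Q_{n,b}$ for each $n$ and $b$, where $k=k(n,b)$ is computable in time polynomial in $n$. Each $Q_{n,b}$ is defined by rational linear inequalities whose encoding lengths are polynomial in $n$. Their number is not restricted.

The family is **recognizable** if deciding whether an inequality is one of those defining $Q_{n,b}$ is in NP. This is the case when the inequalities are read off combinatorial objects of polynomial size, such as the node sets and trees of [20]. The family is **separable** if its separation problem is solvable in polynomial time. This includes projections of linear programs that can be written down in polynomial time, with any number of additional continuous variables.

We also need the dual notion. A **penalty** is a rational affine function $g(x,y)$, and we abbreviate $g(\mathcal X^W)$ to $g(W)$. It is **valid** if every feasible $U$ has some $\sigma\subseteq Z$ with $g(U\cup\sigma)\le0$. In that case
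$$\mathrm{val}(g)=\max\{c(U)-g(U\cup\sigma):U\subseteq V,\ \sigma\subseteq Z\}$$
is an upper bound on OPT.

Two known results are used in Section 4. We write $\omega(A)$ for the clique number of a graph $A$.

**Proposition 2.1** (Håstad [13], Zuckerman [26]) *For every fixed $0<\eta<1/2$ it is NP-hard, under deterministic many-one reductions, to distinguish graphs $A$ on $N$ nodes with $\omega(A)\ge N^{1-\eta}$ (the yes-instances) from those with $\omega(A)\le N^{\eta}$.*

**Proposition 2.2** (Grötschel, Lovász and Schrijver [12]) *Let a polyhedron be defined by inequalities of polynomial encoding length and be given by a separation oracle. Then one can decide whether it is empty, and optimize over it, in oracle-polynomial time. For a nonempty polytope an optimal vertex can be found.*

## 3 A Formulation with One Inequality

Put
$$w(s)=\max\Big\{1,\ \frac{s(s-1)}{b(b-1)}\Big\}.$$
Every $U\subseteq V$ satisfies
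$$c(U)\le w(|U|)\cdot\mathrm{OPT}.\tag{1}$$
Indeed, if $|U|>b$, a random $b$-subset of $U$ has expected weight $c(U)/w(|U|)$.

Let $Z=\{z_0,\dots,z_{k-1}\}$ and $d=\lceil b/2^k\rceil$, and define
$$S=\sum_{i\in V}x_i+d\sum_{j=0}^{k-1}2^jx_{z_j}.$$
The **slack inequality** is
$$(S-b)(S-b+d)\le0,\tag{2}$$
linearized through $x_i^2=x_i$ and $x_ix_j=y_{ij}$. For $k=0$ it is the sum of the star inequalities $\sum_{j\ne i}y_{ij}\le(b-1)x_i$.

**Theorem 3.1** *Inequality (2) is a $k$-formulation with gap at most $\rho_k\big(\frac b{b-1}\big)^2$. If $2^k\ge b$, its gap is 1.*

**Proof:** Given a feasible $U$, let $\sigma$ encode the largest of the numbers $0,d,\dots,(2^k-1)d$ that does not exceed $b-|U|$. Since $2^kd\ge b$, we get $b-d\le S\le b$, and (2) holds.

Put $\theta=d/b\in(0,1]$ and
$$\varphi(t)=\frac4{4-\theta}+\frac{4(t-1)(t-1+\theta)}{\theta(4-\theta)}.$$
Expanding gives
$$\varphi(t)-1=\frac{(2t-2+\theta)^2}{\theta(4-\theta)},\qquad\varphi(t)-t^2=\frac{((2-\theta)t-2)^2}{\theta(4-\theta)}.$$
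Hence $\varphi(t)\ge\max\{1,t^2\}$. At any vertex $\mathcal X^{U\cup\sigma}$ of $\mathcal P_B$ we have $S\ge|U|$. Since $\mathrm{OPT}\ge0$, inequality (1) gives
$$c(U)\le\tfrac b{b-1}\,\varphi(S/b)\cdot\mathrm{OPT}.$$

A point of $\mathcal P_B$ satisfying (2) is an average of vertices, and the corresponding average of $\varphi(S/b)$ is at most $4/(4-\theta)=4b/(4b-d)$. Finally $4b-d\ge(4-2^{-k})(b-1)$ and $\rho_k=4/(4-2^{-k})$, which proves the bound.

If $2^k\ge b$ then $d=1$, and the left-hand side of (2) is nonnegative at every vertex. The average then involves only vertices with $S\in\{b-1,b\}$, and these have $|U|\le b$. □

## 4 Optimality of the *Slack Inequality*

We cannot compute $\mathrm{val}(g)$ for a proposed penalty $g$. We therefore build, from a graph $A$, an instance in which $g$ can be tested on polynomially many sets. If $\omega(A)$ is small then $\mathrm{OPT}\le1$, and a strong penalty passes all the tests. If $\omega(A)$ is large, the test sets cover nodes and pairs in exactly the same proportions as certain feasible sets of other sizes. A quadratic function cannot tell the two kinds apart on average, and so every valid penalty fails a test.

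In Subsections 4.1–4.3, $A$ is a graph with $N$ nodes and at least one edge, and $r,b$ are integers with $4\le r\le b\le N$.

### 4.1 Progressions and Hidden Cliques

We embed copies of $A$ in a Cayley graph. The use of additively independent points for such embeddings goes back to [1], and it was applied to the hardness of clique problems in [4].

Let $\mathcal T=\{r,r+1,\dots,2b\}$ be the set of *types*. Take a prime $p$ with $6bN<p\le12bN$ and let $X=\mathbb F_p^6$. To each type $s$ and node $a$ of $A$ assign a vector $\psi_{s,a}=(1,t,\dots,t^5)$, using a different $t\in\mathbb F_p$ each time. Any six of these vectors are linearly independent.

Define a weighted graph $G$ on $X$. Two points are joined by an edge of type $s$ if their difference is
$$\lambda(\psi_{s,a}-\psi_{s,a'}),\qquad aa'\in E(A),\quad\lambda\in\mathbb Z,\quad0<|\lambda|<s.\tag{3}$$
By independence, the difference determines $s$ and the pair $aa'$. An edge of type $s$ has weight $1/\binom{\min\{s,b\}}2$.

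For $u\in X$ and distinct nodes $a,a'$ of $A$, we call
$$L=\{u+j(\psi_{s,a}-\psi_{s,a'}):1\le j\le s\}$$
a **progression** of type $s$ along $aa'$. If $aa'\in E(A)$, it is a clique of $G$ with $s$ nodes and weight $w(s)$.

**Lemma 4.1** *If $\omega(A)\le r$, every clique of $G$ with at most $b$ nodes has weight at most 1.*

**Proof:** It suffices to show that all edges of a clique have the same type $s$ and that the clique has at most $s$ nodes. Translate the clique so that it contains 0. Each other member has the form (3), and we call its two vectors $\psi$ its *support*.

Let $u,u'$ be distinct nonzero members. Then $u-u'$ also has the form (3). This relation involves at most six vectors $\psi$, so it holds coefficient by coefficient. Thus either $u$ and $u'$ have the same support, or their supports share exactly one vector, which has the same coefficient in both. In particular, all edges of the clique have one type $s$.

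Suppose first that two members $u\ne u'$ have the same support. A nonzero member with another support would agree with both of them in the coefficient of the shared vector, which forces $u=u'$. So all members are multiples $\lambda(\psi_{s,a}-\psi_{s,a'})$ of one vector, with $|\lambda|<s$. The difference of two such multipliers is congruent modulo $p$ to an integer of absolute value below $s$. Since $p>3s$, it equals that integer. Hence there are at most $s$ members.

Otherwise the supports are distinct and pairwise intersecting. If there are at most three of them, the clique has at most $4\le s$ nodes. If there are more, they all contain one vector $\psi_{s,a}$, and the nonzero members are $\lambda(\psi_{s,a}-\psi_{s,a_j})$ with a common $\lambda$. These members and their differences show that $\{a,a_1,a_2,\dots\}$ is a clique of $A$. It has the same size as our clique, which is therefore at most $r\le s$. □

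Now fix any set $C$ of $b$ nodes of $A$ and a type $s$. Choose, uniformly and independently, a point $u\in X$, an ordered pair $(a,a')$ of distinct nodes of $C$, and an ordered pair $(j,j')$ of distinct elements of $\{1,\dots,s\}$. Put $\lambda=j-j'$, and let $\nu_s$ be the distribution of the pair
$$\{u,\ u+\lambda(\psi_{s,a}-\psi_{s,a'})\}.$$
We compare two random sets:

- $L_s$ is the progression of type $s$ given by $u$, $a$ and $a'$.
- $H_{s,m}=\{u+\lambda\psi_{s,a''}:a''\in C'\}$, where $0\le m\le b$ and $C'$ is an independent uniform $m$-subset of $C$. This set has $m$ points.

**Lemma 4.2** *In $L_s$, and in $H_{s,m}$ for $m\ge2$, a uniformly chosen point is uniform on $X$ and a uniformly chosen pair has distribution $\nu_s$.*

**Proof:** Choose an ordered pair of distinct points of the set. Because of the shift $u$, the first point is uniform on $X$ and independent of the difference. In both cases the difference is distributed as $(j-j')(\psi_{s,a}-\psi_{s,a'})$. For $L_s$ the choice of the pair supplies $(j,j')$, and for $H_{s,m}$ it supplies $(a,a')$. □

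### 4.2 The Instance

A penalty may couple the auxiliary nodes differently to different nodes of $V$. To neutralize this, we pass to a graph in which every large node set contains a copy of $G$, but no heavier clique appears. This is a Folkman-type property [8]. The construction is an explicit variant of the method of Dudek and Rödl [7], who place random blow-ups on the lines of a triangle-free geometry.

Let $\ell$ be the least power of two with $\ell\ge|X|$. Let $q$ be the least power of two with $q-1>3b^4\ell^2$. Put $V=\mathbb F_q^3$, and fix an additive subgroup $J$ of $\mathbb F_q$ of index $\ell$.

For $z\in\mathbb F_q\setminus\{0\}$ let $\Delta_z=(z,z^2,z^3)$. Any three of these vectors are linearly independent. A *block* is an affine line whose direction is some $\Delta_z$, so two nodes lie in at most one block. A block splits into $\ell$ cosets of $J\Delta_z$, which we call its *cells*. In each block, label the cells by points of $X$ so that every label is used.

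If two nodes lie in a common block and the labels of their cells are adjacent in $G$, their edge receives the corresponding weight of $G$. All other edges receive the weight $-b$. This defines an instance with $n=q^3$ nodes and bound $b$, in time polynomial in $N$.

**Lemma 4.3** *(i) If $\omega(A)\le r$, then $\mathrm{OPT}\le1$.*

*(ii) Every $B\subseteq V$ with $|B|\ge n/b^4$ meets all the cells of some block. Hence it contains a weighted copy of $G$, which can be found in polynomial time.*

**Proof:** (i) Positive weights are at most 1. Removing an endnode of a negative edge from a feasible set therefore increases its weight. So an optimal set contains only positive edges.

Since any three directions are independent, three nodes that lie pairwise in blocks lie in one block. The optimal set is thus contained in a block. Its labels form a clique of $G$ of the same size and weight, and Lemma 4.1 applies.

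(ii) Let $F$ be the indicator function of $B$, and let $\beta=|B|/n$. Let $F_z(v)$ be the mean of $F$ over the cell $v+J\Delta_z$. Expand $F$ in the characters $v\mapsto(-1)^{\mathrm{Tr}(\xi\cdot v)}$, where $\xi\in\mathbb F_q^3$. Passing from $F$ to $F_z$ keeps exactly the terms for which $\xi\cdot\Delta_z$ belongs to
$$J^\perp=\{t\in\mathbb F_q:\mathrm{Tr}(tt')=0\text{ for all }t'\in J\}.$$
This set has $\ell$ elements. For $\xi\ne0$, the expression $\xi\cdot\Delta_z$ is a nonconstant polynomial in $z$ of degree at most three. So the term of $\xi$ is kept for at most $3\ell$ values of $z$. By Parseval's identity,
$$\mathbb E_{z,v}\big(F_z(v)-\beta\big)^2\le\frac{3\ell\beta}{q-1}.$$
The fraction of cells that miss $B$ is therefore at most $3\ell/(\beta(q-1))<1/\ell$. Every block has $\ell$ cells, so in some block no cell misses $B$. In that block, pick one node of $B$ for each label. □

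### 4.3 Testing a Penalty

Let $g$ be a penalty for this instance with $k$ auxiliary nodes, and suppose that
$$h=b/2^{k+1}\ \text{ is an integer and }\ h\ge r.\tag{4}$$
For $U\subseteq V$ and $\sigma\subseteq Z$ we can write
$$g(U\cup\sigma)=\pi_0^\sigma+\sum_{v\in U}\pi_v^\sigma+\sum_{e\in E(U)}\gamma_e,\tag{5}$$
where $\pi_0^\sigma$ is the constant term. The edge coefficients $\gamma_e$ do not depend on $\sigma$. The **test** of $g$ has three steps.

1. For each $v\in V$ and $i=0,\dots,2^k$, choose a set $\sigma_i(v)\subseteq Z$ minimizing $\pi_0^\sigma+2ih\,\pi_v^\sigma$. Since $Z$ has only $2^k$ subsets, we can choose $i<j$ with $\sigma_i(v)=\sigma_j(v)$. Give $v$ the color $(i,j,\sigma_i(v),\sigma_{2^k}(v))$.
2. There are at most $2^{4k}\le b^4$ colors. Use Lemma 4.3 to find a copy of $G$ inside a largest color class.
3. In this copy, maximize $c(L)-g(L\cup\sigma)$ over all progressions $L$ along edges of $A$ and all $\sigma\subseteq Z$. Return a maximizer. The maximum is the *test value*.

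The test runs in polynomial time, and its value is at most $\mathrm{val}(g)$. It uses no knowledge of the cliques of $A$.

**Theorem 4.1** *If $\omega(A)\ge b$, every valid penalty satisfying (4) has test value greater than $\rho_k$.*

**Proof:** Identify the copy of $G$ with $X$, and let $(i,j,\sigma,\tau)$ be its color.

**Claim 1.** If $U\subseteq X$ has $2ih$ or $2jh$ nodes, then $g(U\cup\sigma)\le0$. If it has $b$ nodes, then $g(U\cup\tau)\le0$.

*Proof.* For $U\ne\emptyset$ and any $\zeta\subseteq Z$,
$$\pi_0^\zeta+\sum_{v\in U}\pi_v^\zeta=\frac1{|U|}\sum_{v\in U}\big(\pi_0^\zeta+|U|\,\pi_v^\zeta\big).$$
If $|U|\in\{2ih,2jh\}$, every summand on the right is minimized by $\zeta=\sigma$. If $U$ is empty then $i=0$, and $\sigma$ minimizes $\pi_0^\zeta$. In both cases (5) shows that $\sigma$ minimizes $g(U\cup\zeta)$, and this minimum is nonpositive because $g$ is valid. The argument for $\tau$ is the same, since $b=2\cdot2^kh$.

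Let $C$ be a clique of $A$ with $b$ nodes, and use it to define $\nu_s$, $L_s$ and $H_{s,m}$. Let $\bar\gamma_s$ be the mean of $\gamma_e$ under $\nu_s$, and let $\bar\pi^\zeta$ be the mean of $\pi_v^\zeta$ over $v\in X$. Put
$$\bar\gamma=\max_{s\in\mathcal T}\bar\gamma_s,\qquad f_\zeta(m)=\pi_0^\zeta+\bar\pi^\zeta m+\bar\gamma\binom m2.$$
All the polynomials $f_\zeta$ have the same coefficient $\mu=\bar\gamma/2$ of $m^2$.

**Claim 2.** $f_\sigma(2ih)\le0$, $f_\sigma(2jh)\le0$ and $f_\tau(b)\le0$.

*Proof.* Take a type $s$ with $\bar\gamma_s=\bar\gamma$. By Lemma 4.2, $f_\zeta(m)=\mathbb E\,g(H_{s,m}\cup\zeta)$ for $2\le m\le b$, and this is trivially true for $m=0$. Now apply Claim 1.

Suppose, for a contradiction, that the test value is at most $\rho_k=1+\delta$, where
$$\delta=\frac1{2^{k+2}-1}=\frac h{2b-h}.$$

**Claim 3.** $f_\zeta(s)\ge w(s)-1-\delta$ for all $s\in\mathcal T$ and $\zeta\subseteq Z$.

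*Proof.* Since $C$ is a clique, $L_s$ is always one of the tested progressions and has weight $w(s)$. By Lemma 4.2 and $\bar\gamma\ge\bar\gamma_s$,
$$f_\zeta(s)\ge\mathbb E\,g(L_s\cup\zeta)\ge w(s)-\rho_k.$$

**Claim 4.** $\mu\le\delta/h^2$.

*Proof.* The number $(i+j)h$ lies between $h$ and $b-h$. So it is a type, and $w((i+j)h)=1$. By Claims 2 and 3,
$$\mu(j-i)^2h^2=\tfrac12f_\sigma(2ih)+\tfrac12f_\sigma(2jh)-f_\sigma((i+j)h)\le\delta.$$
The claim follows since $\delta>0$ and $j-i\ge1$.

It remains to see that so small a $\mu$ cannot penalize the sets with more than $b$ nodes. For an integer $1\le m\le b$, both $b-h$ and $b+m$ are types, and
$$m\,f_\tau(b-h)+h\,f_\tau(b+m)-(h+m)f_\tau(b)=\mu\,hm(h+m).$$
By Claims 2 and 3, the left-hand side is at least $h(w(b+m)-1)-(h+m)\delta$. By Claim 4, the right-hand side is at most $\delta m(h+m)/h$. Therefore
$$\delta\ \ge\ \frac{h^2}{(h+m)^2}\cdot\frac{m(2b+m-1)}{b(b-1)}\ \ge\ \Big(1+\frac1{2b}\Big)\frac{h^2m(2b+m)}{b^2(h+m)^2}.\tag{6}$$
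The second inequality uses
$$\frac{(2b+m-1)\,b}{(2b+m)(b-1)}=1+\frac{b+m}{(2b+m)(b-1)}.$$

Choose $m=\lfloor hb/(b-h)\rfloor$, and let $R=hb-(b-h)m$ be the remainder. Since $h\le b/2$, we have $h\le m\le b$. Moreover $0\le R\le b$, and $R\le h^2$ because $m\ge h$. Hence $R^2\le bh^2$. The identity
$$hm(2b+m)(2b-h)=b^2(h+m)^2-R^2$$
now gives
$$\frac{h^2m(2b+m)}{b^2(h+m)^2}=\delta\Big(1-\frac{R^2}{b^2(h+m)^2}\Big)\ge\delta\Big(1-\frac1{4b}\Big).$$
With (6) this yields $\delta\ge(1+\frac1{2b})(1-\frac1{4b})\,\delta>\delta$, a contradiction. □

### 4.4 The Lower Bounds

Fix $0<\varepsilon<1$. We call a valid penalty *good* for an instance if it has $k\le(1-\varepsilon)\log_2b$ auxiliary nodes and $\mathrm{val}(g)\le\rho_k\cdot\mathrm{OPT}$.

**Theorem 4.2** *Consider a polynomial-time algorithm that reads an instance of the MEWCP, including its weights, and outputs a list of valid penalties.*

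*(i) If the algorithm is nondeterministic and, whenever $b$ is large enough, some run outputs a good penalty, then NP = coNP.*

*(ii) If the algorithm is deterministic and, whenever $b$ is large enough, its list contains a good penalty, then P = NP.*

**Proof:** Take a graph $A$ from Proposition 2.1 with $\eta=\varepsilon/3$. We may assume that $N$ is large and that $A$ has an edge. Let $r=\lceil N^\eta\rceil$, and let $b$ be the largest power of two not exceeding $N^{1-\eta}$. Then $b^\varepsilon\ge2r$, so (4) holds for every $k\le(1-\varepsilon)\log_2b$.

Build the instance of Subsection 4.2 and run the algorithm. Accept if some penalty in the list has $k\le(1-\varepsilon)\log_2b$ and test value at most $\rho_k$.

If $\omega(A)\le r$, then $\mathrm{OPT}\le1$, and a good penalty leads to acceptance. If $\omega(A)\ge b$, Theorem 4.1 excludes acceptance. Thus the complement of an NP-complete language is in NP in case (i), and in P in case (ii). □

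We can now prove the main result.

**Theorem 4.3** *Let $(Q_{n,b})$ be a family of formulations such that, for all sufficiently large $b$ and all $n\ge b$, $Q_{n,b}$ has $k\le(1-\varepsilon)\log_2b$ auxiliary nodes and gap at most $\rho_k$.*

*(i) If the family is recognizable, then NP = coNP.*

*(ii) If the family is separable, then P = NP.*

**Proof:** (i) Consider the linear program $\max cy$ over $\mathcal P_B\cap Q_{n,b}$. The facets of the 0-1 polytope $\mathcal P_B$ have polynomial encoding length. So a basic optimal dual solution has polynomially many nonzero entries, each of polynomial length.

Write the inequalities of $Q_{n,b}$ as $g_t\le0$, let $\lambda_t\ge0$ be their multipliers, and put $g=\sum_t\lambda_tg_t$. By duality, $\mathrm{val}(g)$ is at most the value of the linear program, hence at most $\rho_k\cdot\mathrm{OPT}$. Moreover, every nonnegative combination of the $g_t$ is nonpositive on $Q_{n,b}$ and is therefore a valid penalty. Guessing the inequalities, their certificates and the multipliers gives an algorithm as in Theorem 4.2(i).

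(ii) Take $A$, $r$, $b$ and the instance as in the previous proof. Let $Q'$ be the intersection of $Q_{n,b}$ with the unit cube. In the space of coefficients of $g$, let $D$ be the polyhedron defined by
$$g\le0\ \text{ at every vertex of }Q',\qquad c(U)-g(U\cup\sigma)\le\rho_k\ \text{ for all }U\subseteq V,\ \sigma\subseteq Z.$$
These inequalities have polynomial encoding length.

Run the emptiness algorithm of Proposition 2.2 on $D$, and answer a query $g$ as follows. First maximize $g$ over $Q'$. If the maximum is positive, an optimal vertex gives a violated inequality. Otherwise $g$ is a valid penalty, and we run the test. If the test value exceeds $\rho_k$, the test returns a violated inequality. If it does not, abort.

If $\omega(A)\ge b$, Theorem 4.1 shows that this routine cuts off every possible query. So $D$ is empty, and the algorithm reports it.

If $\omega(A)\le r$, then $\mathrm{OPT}\le1$ and the penalty found in part (i) belongs to $D$. All answers given before an abort are correct, so the algorithm does not report that $D$ is empty. The two cases are thus distinguished in polynomial time. □

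Since $\rho_k>1$, the theorem also applies to exact formulations.

**Corollary 4.1** *With $\lceil\log_2b\rceil$ auxiliary nodes, one inequality gives gap 1. Unless NP = coNP, no recognizable family gives gap 1 for all large $b$ with at most $(1-\varepsilon)\log_2b$ auxiliary nodes.*

## 5 An Unconditional Bound without Auxiliary Nodes

In this section $k=0$. A *semidefinite description of size $t$* expresses a convex set as an affine image of an affine section of the cone of $t\times t$ positive semidefinite matrices. A linear program with $t$ inequalities is a special case. We use three known facts.

**(F1)** [10] Let a convex set have a semidefinite description of size $t$. Evaluate affine functions that are nonnegative on the set at points of the set. The resulting matrix has positive semidefinite rank at most $t+1$.

**(F2)** [18, Theorem 1.8] Let $f:\{0,1\}^m\to\mathbb R_+$ have sum-of-squares degree $d+2$, and let $M\ge2m$. Consider the matrix $(f(\xi_I))$ indexed by $\xi\in\{0,1\}^M$ and the $m$-subsets $I$ of $\{1,\dots,M\}$. Its positive semidefinite rank is at least $C_f(M/\log M)^{d/4}$, where $C_f>0$ depends only on $f$.

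**(F3)** [11, 24] Take $O(m)$ random parity equations in $m$ binary variables, each on three variables. With high probability there is a linear functional $\tilde{\mathbb E}$, defined on the polynomials on $\{0,1\}^m$ up to some degree $\Omega(m)$, with the following properties within that degree. It satisfies $\tilde{\mathbb E}1=1$, it is nonnegative on squares, and it vanishes on multiples of the indicator that a given equation is violated.

**Theorem 5.1** *There is a constant $\kappa>0$ such that the following holds for every sufficiently large even $b$ and all $n\ge n_0(b)$. If $Q\supseteq\mathcal P_C(b)$ has gap at most $4/3$, then every semidefinite description of $Q$ has size at least $n^{\kappa b}$.*

The exponent has the right order, since $\mathcal P_C(b)$ has $O(n^b)$ vertices.

**Proof:** Apply Subsection 4.1 with $r=b/2$. The set $X$ and the progressions depend only on $N$ and $b$. Assume that $X\subseteq V$. For a graph $A$, let $c^A$ consist of the weights of $G$, with $-b$ on all other edges. As in Lemma 4.3(i), $\omega(A)\le b/2$ implies $\mathrm{OPT}\le1$.

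Let $Y$ be a probability vector on the pairs of the $N$ nodes. Draw a pair from $Y$, and take a uniformly shifted progression along it, of type $b/2$ with probability $8/9$ and of type $2b$ with probability $1/9$. Its expected incidence vector $P(Y)$ is linear in $Y$ and lies in $\mathcal P_B$. Let $Q^*$ be the set of those $Y$ for which $P(Y)\in Q$. A description of $Q$ of size $t$ gives one of $Q^*$ of size at most $t+N^2$.

**Claim 1.** For every set $C$ of $b$ nodes, the uniform distribution $Y_C$ on its pairs is in $Q^*$.

*Proof.* The numbers
$$\tfrac89\tbinom{b/2}2\big/\tbinom b2\qquad\text{and}\qquad\tfrac19\tbinom{2b}2\big/\tbinom b2$$
add up to $2/3$. Take $H_{b/2,b}$ and $H_{2b,b}$ with these respective probabilities, and the empty set with probability $1/3$. By Lemma 4.2, this mixture has the same $y$-part as $P(Y_C)$. Both $x$-parts are uniform on $X$ with sum $2b/3$. Hence $P(Y_C)\in\mathcal P_C(b)$.

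**Claim 2.** Let $Y(\bar A)$ be the mass that $Y$ puts on the non-edges of $A$. There is $\eta>0$, depending only on $b$, such that $Y(\bar A)\ge\eta$ whenever $Y\in Q^*$ and $\omega(A)\le b/2$.

*Proof.* All pairs in a progression along a non-edge have weight $-b$. So the value of $c^A$ at $P(Y)$ is
$$\rho^*\big(1-Y(\bar A)\big)-\Lambda\,Y(\bar A),$$
where $\rho^*=\frac89+\frac19w(2b)>\frac43$ and $\Lambda=\frac23b\binom b2$. This value is at most $4/3$, so we can take $\eta=(\rho^*-\frac43)/(\rho^*+\Lambda)$.

Now take $2b$ random parity equations in $m=\lfloor b/20\rfloor$ variables, and arrange them in $b$ groups of two. A fixed assignment satisfies each group independently with probability $1/4$. By Hoeffding's inequality, the probability that some assignment satisfies more than $b/2$ groups is at most $2^me^{-b/8}=o(1)$. Fix a system for which this does not happen and (F3) holds.

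Let the $N=bM^6$ nodes consist of a group together with six pointers into $\{1,\dots,M\}$, one for each occurrence of a variable in the group. A string $\xi\in\{0,1\}^M$ gives values to these occurrences through the pointers. In the graph $A_\xi$, two nodes are adjacent when their groups differ, their twelve values are consistent, and these values satisfy the four equations. Then $\omega(A_\xi)\le b/2$.

For $I=\{i_1<\dots<i_m\}$, let $C_I$ consist of the $b$ nodes in which every occurrence of variable $j$ points to $i_j$, for all $j$. We have $Y_{C_I}(\bar A_\xi)=F(\xi_I)$, where $F$ is the fraction of pairs of groups that contain a violated equation. The polynomial $F$ has degree at most 12, and $\tilde{\mathbb E}F=0$.

By Claims 1 and 2, $f=F-\eta$ is nonnegative on $\{0,1\}^m$. Since $\tilde{\mathbb E}f<0$, its sum-of-squares degree is $\Omega(b)$. Also, $f$ does not depend on $M$. Facts (F1) and (F2) now give
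$$t+N^2+1\ge C_f(M/\log M)^{\Omega(b)}.$$
As $|X|\le(12b^2M^6)^6$, for fixed $b$ we may take $M$ of order $n^{1/36}$. This completes the proof. □

## 6 Conclusions

Relative to the Boolean Quadric Polytope, and unless NP = coNP, the slack inequality has the best worst-case gap among all recognizable formulations with the same number $k\le(1-\varepsilon)\log_2b$ of auxiliary nodes, up to $O(1/b)$. Without auxiliary nodes it is implied by the star inequalities, which were in the model from the start. Recognizable cardinality cuts cannot lower the constant $4/3$, whereas one auxiliary node lowers it to $8/7$, and each further node roughly halves the excess.

These are worst-case statements. The hard instances have weights of both signs and $b$ much smaller than $n$. Cardinality cuts may still help on particular instances, or when only part of $\mathcal P_B$ is enforced, as is always the case in computations. The threshold for $b$ proportional to $n$ remains to be determined. So does the threshold for a bounded number of branches, where the edge coefficients in (5) may vary from one branch to another.

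## References

[1] L. Babai and V. T. Sós. Sidon sets in groups and induced subgraphs of Cayley graphs. *European Journal of Combinatorics*, 6:101–114, 1985.

[2] E. Boros, Y. Crama, and E. Rodríguez-Heck. Compact quadratizations for pseudo-Boolean functions. *Journal of Combinatorial Optimization*, 39:687–707, 2020.

[3] A. Caprara, F. Furini, C. Gentile, L. Liberti, and A. Lodi. Hardness of some decision problems over correlation polyhedra. arXiv:2605.02896, 2026.

[4] B. Codenotti, I. Gerace, and S. Vigna. Hardness results and spectral techniques for combinatorial problems on circulant graphs. *Linear Algebra and its Applications*, 285:123–142, 1998.

[5] G. Dijkhuizen and U. Faigle. A cutting-plane approach to the edge-weighted maximal clique problem. *European Journal of Operational Research*, 69:121–130, 1993.

[6] F. Djeumou Fomeni. A new family of facet defining inequalities for the maximum edge-weighted clique problem. Cahiers du GERAD G-2015-71, 2015.

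[7] A. Dudek and V. Rödl. On $K_s$-free subgraphs in $K_{s+k}$-free graphs and vertex Folkman numbers. *Combinatorica*, 31:39–53, 2011.

[8] J. Folkman. Graphs with monochromatic complete subgraphs in every edge coloring. *SIAM Journal on Applied Mathematics*, 18:19–24, 1970.

[9] M. X. Goemans. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69:335–349, 1995.

[10] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

[11] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica*, 182:105–142, 1999.

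[14] M. Hunting, U. Faigle, and W. Kern. A Lagrangian relaxation approach to the edge-weighted clique problem. *European Journal of Operational Research*, 131:119–131, 2001.

[15] E. L. Johnson, A. Mehrotra, and G. L. Nemhauser. Min-cut clustering. *Mathematical Programming*, 62:133–151, 1993.

[16] R. M. Karp and C. H. Papadimitriou. On linear characterizations of combinatorial optimization problems. *SIAM Journal on Computing*, 11:620–632, 1982.

[17] R. Kužel, M. Koniorczyk, and J. Povh. Linear and quadratic penalties for cardinality constraints in unconstrained binary optimization. arXiv:2611.27623, 2026.

[18] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015. arXiv:1411.6317.

[19] A. Lucas. Ising formulations of many NP problems. *Frontiers in Physics*, 2:5, 2014.

[20] E. M. Macambira and C. C. de Souza. The edge-weighted clique problem: valid inequalities, facets and polyhedral computations. *European Journal of Operational Research*, 123:346–371, 2000. Also Technical Report IC-97-14, Universidade Estadual de Campinas, 1997.

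[21] J. A. Montañez-Barrera, D. Willsch, A. Maldonado-Romo, and K. Michielsen. Unbalanced penalization: a new approach to encode inequality constraints of combinatorial problems for quantum optimization algorithms. *Quantum Science and Technology*, 9:025022, 2024.

[22] M. Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. *Mathematical Programming*, 45:139–172, 1989.

[23] K. Park, K. Lee, and S. Park. An extended formulation approach to the edge-weighted maximal clique problem. *European Journal of Operational Research*, 95:671–682, 1996.

[24] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proceedings of FOCS*, 2008.

[25] M. M. Sørensen. New facets and a branch-and-cut algorithm for the weighted clique problem. *European Journal of Operational Research*, 154:57–70, 2004.

[26] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
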